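\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hL}{\widehat{\mathcal{L}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\bias}{\mathrm{bias}}
\newcommand{\osc}[1]{\|#1\|_{\mathcal{H}}}

\title{Learning the Weights of Personalized Empirical Risk Minimization\\ Costs One Dimension per Client}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Personalized Empirical Risk Minimization (PERM), each of $N$ clients minimizes its own weighted sum of all empirical risks. The best weights depend on how well combinations of the other distributions approximate the client's own, and a single client with $n$ samples is known to pay $\sqrt{N/n}$ to learn them. We show that clients can share this cost, even when no two of them are alike. Suppose that each member of an unknown group of $s$ clients is within discrepancy $b$ of a mixture spread over $m$ members. For every hypothesis class of dimension $d$, one parameter-free estimator gives each member excess risk $\tilde O\big(b+\sqrt{(d+s)/(mn)}\big)$. This is the rate of the oracle weights with $d$ replaced by $d+s$. The result extends to signed weights and is minimax optimal up to one logarithm. Consequently, with no assumption on heterogeneity, the worst-client guarantee of oracle PERM is attainable from data within a factor $\tilde\Theta(1+\sqrt{N/d})$. We also determine, up to constants, the minimax rate when the clients are mixtures of $k$ arbitrary unknown distributions. The results are statistical, and the estimators are not computationally efficient.
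\end{abstract}

\section{Introduction}

Federated learning lets clients with little data borrow statistical strength from one another. When their distributions differ, one global model can be poor for all of them, and each client must decide whose data to use. Deng, Kamani, Mahdavinia and Mahdavi~\cite{perm} formalized this decision as \emph{Personalized Empirical Risk Minimization} (PERM), in which every client minimizes a combination of the empirical risks with weights of its own. They argue that the right weights give every client optimal accuracy. Their theorems concern optimization, however. The weights come from a gradient-based surrogate, and the resulting excess risk is not bounded.

Most statistical guarantees for weighted collaboration measure heterogeneity \emph{pairwise}. This includes the bounds that motivated PERM~\cite{bendavid,kl} and the optimal rates of~\cite{even}, which assume that the distances between clients are known. Weights learned from data have been analyzed for mean estimation and kernel losses~\cite{blanchard,fermanian}, where the risk is compared with that of pooling a set of near neighbors. Limits on adapting to unknown source quality appear in~\cite{hk,hx,cm}. A pairwise bound gives nothing to a client that has no near neighbor. Yet such a client can gain a great deal, because the differences of its partners can cancel. The standard example is the model of Marfoq et al.~\cite{marfoq}, where each client mixes a few latent distributions in its own proportions. Near-optimal rates for this kind of low-rank structure are known in Euclidean norm~\cite{klt} and on finite alphabets~\cite{jo}. We know of none for general hypothesis classes and arbitrary latent distributions.

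Cancellation is captured by the discrepancy between a client and a \emph{mixture} of the others. Mansour et al.~\cite{mansour} showed that a target with $n$ samples can compete with the best mixture of $N$ sources at an additive cost $\tilde O(\sqrt{N/n})$, and that $\sqrt{N/n}$ is necessary. Learning alone costs $\sqrt{d/n}$ for a class of dimension $d$. Their penalty therefore exceeds the error of full pooling once $N>\sqrt d$, and it removes the whole gain once $N\ge d$. This leaves open the question behind PERM: \emph{can all clients reach the accuracy of the best weights from the data alone, even when no two of them are alike?}

We show that they can, up to the point where $N$ reaches $d$, and we determine the loss beyond that point. The lower bound of~\cite{mansour} concerns a single target, and its sources need not be able to help one another. In personalized learning every source is also a target, and this changes the rate. Our main result (Theorem~\ref{thm:main}) applies to any unknown group of $s$ clients in which each member is within discrepancy $b$ of a mixture spread over $m$ members. Every member then obtains excess risk
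\[
O\bigg(b+\sqrt{\frac{d+s\log^2(Nn)}{mn}}\bigg),
\]
whatever the distributions of the remaining clients. The cost of learning the weights is thus divided by the same factor $m$ as the cost of learning the model. Taking the group to be everyone matches the worst-client guarantee of oracle PERM within a factor $\tilde O(1+\sqrt{N/d})$ on every population (Corollary~\ref{cor:worst}). Both statements are optimal up to a logarithm (Theorem~\ref{thm:lower}). We also show that the benchmark is the right one: with signed weights, oracle PERM is minimax optimal for every pattern of discrepancies (Theorem~\ref{thm:oracle}). For mixtures of $k$ latent distributions we obtain the exact rate $\min\{1,\sqrt{d/n},\sqrt{k(d+N)/(Nn)}\}$, without identifiability or separation conditions (Theorem~\ref{thm:mix}).

The main new step shows that, in such a group, each member can be imitated by a signed combination of only $\tilde O(s/m)$ clients, and that many disjoint combinations do so. Its proof iterates Maurey's sampling argument~\cite{pisier}. We combine it with exponential weights in the manner of sleeping experts and mixed posteriors~\cite{freund,bw}, whose use for guarantees on many groups at once appears in~\cite{th}. Forming a short list from unreliable data and then choosing from it with a few trusted samples is an idea of~\cite{csv}.

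\section{PERM with Oracle Weights}\label{sec:oracle}

There are $N\ge2$ clients with distributions $\cD_1,\dots,\cD_N$ on a space $\Xi$. We call this tuple a \emph{population}. For a hypothesis class $\cH$ and a loss $\ell:\cH\times\Xi\to[0,1]$, the risk and excess risk of client $j$ are
\[
\cL_j(h)=\E_{\xi\sim\cD_j}\ell(h,\xi),\qquad \cE_j(h)=\cL_j(h)-\inf_{h'\in\cH}\cL_j(h').
\]
Each client holds $3n$ independent samples, split into three parts of size $n$ with empirical risks $\hL_j$, $\hL_j'$ and $\hL_j''$. For $u\in\R^N$ we write $\cL_u=\sum_ju(j)\cL_j$, and likewise for the empirical risks. The weights $\alpha\in\R^N$ define the model
\begin{equation}\tag{PERM}\label{eq:perm}
h_\alpha\in\arg\min\nolimits_{h\in\cH}\hL_\alpha(h).
\end{equation}
In~\cite{perm} the weights lie in the simplex $\Delta_N$. We also allow signed weights.

Throughout, $\Lambda=\log(2Nn)$, $\|u\|_0$ counts nonzero entries, and $C,c_0>0$ are universal constants whose values may change. We assume the usual measurability conditions and that the minimum in~\eqref{eq:perm} is attained. Minimizing to accuracy $1/n$ would change only constants.

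\begin{assumption}[Complexity]\label{as:d}
The class $\{\ell(h,\cdot):h\in\cH\}$ has pseudo-dimension at most $d$, where $d\ge1$.
\end{assumption}

By the \emph{binary setting} we mean the zero-one loss with any class $\cH$ of VC dimension $d$. It satisfies Assumption~\ref{as:d}. Our lower bounds hold in this setting for all algorithms, including randomized and improper ones.

\begin{definition}[Bias of a weight vector]
For bounded $g:\cH\to\R$ let $\osc{g}=\sup_hg(h)-\inf_hg(h)$. The bias of $u\in\R^N$ for client $i$ is $\bias_i(u)=\osc{\cL_i-\cL_u}$.
\end{definition}

This is a seminorm, and $\osc{\cL_u}\le\|u\|_1$. Let $\mathrm{disc}_\cH(\cD_i,\cD_j)=\sup_h|\cL_i(h)-\cL_j(h)|$ be the usual discrepancy. For $\alpha\in\Delta_N$,
\[
\bias_i(\alpha)\le2\,\mathrm{disc}_\cH\Big(\cD_i,\sum\nolimits_j\alpha(j)\cD_j\Big)\le2\sum\nolimits_j\alpha(j)\,\mathrm{disc}_\cH(\cD_i,\cD_j).
\]
The middle term is the bias used in~\cite{mansour}, and the last is the one used in~\cite{perm}. Our guarantees therefore hold for both.

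If $h$ minimizes a function $g$ over $\cH$, then $\cL_i(h)-\cL_i(h')\le(\cL_i-g)(h)-(\cL_i-g)(h')$ for all $h'$. Hence
\begin{equation}\label{eq:basic}
\cE_i(h)\le\osc{\cL_i-g}.
\end{equation}
With a standard deviation bound (Lemma~\ref{lem:dev}), this gives for every fixed $\alpha$
\begin{equation}\tag{ORACLE}\label{eq:oracle}
\E\,\cE_i(h_\alpha)\le\bias_i(\alpha)+C\|\alpha\|_2\sqrt{d/n}.
\end{equation}
Thus $1/\|\alpha\|_2^2$ is the effective number of clients that are pooled. The guarantee of PERM with the best simplex weights is, up to a constant,
\[
r_i^+=\min_{\alpha\in\Delta_N}\Big\{\bias_i(\alpha)+\|\alpha\|_2\sqrt{d/n}\Big\}.
\]

All biases of a population are encoded in the seminorm $u\mapsto\osc{\cL_u}$ on $\R^N$. Our first result says that no algorithm can make better use of this information than PERM with signed weights.

\begin{theorem}\label{thm:oracle}
Let $\Gamma$ be any seminorm on $\R^N$ with $\Gamma(e_j)\le1$ for all $j$. In the binary setting, consider the populations with $\osc{\cL_u}\le\Gamma(u)$ for all $u$. For every $i$, the minimax expected excess risk of client $i$ over these populations lies between $r_i(\Gamma)/20$ and $Cr_i(\Gamma)$, where
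\[
r_i(\Gamma)=\min_{\alpha\in\R^N}\Big\{\Gamma(e_i-\alpha)+\|\alpha\|_2\sqrt{d/n}\Big\}.
\]
\end{theorem}

The proof uses the duality behind the optimality of linear estimators for linear functionals~\cite{donoho}. The remaining problem is that the biases are unknown. Their plug-in estimates have error of order $\sqrt{d/n}$, which is the error of learning alone.

\section{Learning the Weights via Shared Validation}\label{sec:learn}

In this section we learn the weights without estimating the biases. We begin with latent mixtures, where a two-stage method is exactly optimal. We then give a single algorithm for arbitrary populations and prove matching lower bounds. All proofs are in the appendix.

\subsection{Warmup: a two-stage algorithm for latent mixtures}

\begin{assumption}[Latent mixture~\cite{marfoq}]\label{as:mix}
There are unknown distributions $\mathcal M_1,\dots,\mathcal M_k$ and unknown $\pi_1,\dots,\pi_N\in\Delta_k$ such that $\cD_j=\sum_l\pi_j(l)\mathcal M_l$ for all $j$.
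\end{assumption}

Let $P$ be the orthogonal projection of $\R^N$ onto the column space of the matrix with rows $\pi_j$. The \emph{leverages} $\tau_i=\|Pe_i\|_2^2$ sum to at most $k$.

\medskip\noindent\textbf{Stage 1: A common space of weights.} Among orthogonal projections $Q$ of $\R^N$ of rank at most $k$, the server chooses
\[
\widehat Q\in\arg\min_Q\ \sup_{\|u\|_2\le1}\osc{\hL_{u-Qu}}.
\]
The space $V=\{\hL_\alpha:\alpha\in\mathrm{range}\,\widehat Q\}$ has dimension at most $k$. By Lemma~\ref{lem:norming}, there is a set $\cT$ of at most $9^k$ pairs of models such that
\begin{equation}\label{eq:norming}
|g|_\cT:=\max_{(h,h')\in\cT}|g(h)-g(h')|\ge\tfrac12\osc{g}\qquad\text{for all }g\in V.
\end{equation}

\noindent\textbf{Stage 2: Local fitting.} Client $i$ chooses $\hat\alpha_i\in\mathrm{range}\,\widehat Q$ to minimize $|\hL_\alpha-\hL_i'|_\cT$, and outputs $\hat h_i=h_{\hat\alpha_i}$. This is a minimum distance estimate in the sense of Yatracos~\cite{yatracos}.

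\begin{theorem}\label{thm:mix}
Under Assumptions~\ref{as:d} and~\ref{as:mix}, the two-stage algorithm satisfies
\[
\E\,\cE_i(\hat h_i)\le C\sqrt{\frac{\tau_i(d+N)+k}{n}}\quad\text{for all }i,
\qquad
\frac1N\sum_{i=1}^N\E\,\cE_i(\hat h_i)\le C\sqrt{\frac{k(d+N)}{Nn}}.
\]
In the binary setting with $2\le k\le N$, the minimax value of the average excess risk under Assumption~\ref{as:mix} is, up to universal constants,
\[
\min\bigg\{1,\ \sqrt{\frac dn},\ \sqrt{\frac{k(d+N)}{Nn}}\bigg\}.
\]
\end{theorem}

The best unbiased weights $Pe_i$ have average error at most $C\sqrt{kd/(Nn)}$ by~\eqref{eq:oracle}. Learning the weights therefore replaces $d$ by $d+N$. The latent distributions are never recovered, and need not be identifiable.

\subsection{A unified algorithm for arbitrary populations}

We now drop Assumption~\ref{as:mix}. The guarantee will depend only on which groups of clients could serve their own members with oracle weights.

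\begin{definition}[Community]\label{def:comm}
Let $1\le m\le s\le N$ and $b\ge0$. An $(s,m,b)$-community is a set $S$ of at most $s$ clients, together with vectors $W_j\in\R^N$ supported on $S$, such that
\[
\bias_j(W_j)\le b\quad\text{and}\quad\|W_j\|_2^2\le1/m\qquad\text{for all }j\in S.
\]
\end{definition}

A single client, with $W_j=e_j$, is a $(1,1,0)$-community. A cluster of similar clients is a community with $m=s$. In general the members may be far from one another, and the matrix $W$ may have full rank.

The algorithm works on the grid $G=(\frac1{Nn}\mathbb Z)^N$, with a prior that favors sparse vectors. Put $\nu_0(z)=1/(8Nz^2)$ for integers $z\ne0$, and give $z=0$ the remaining mass, which is at least $1-1/(2N)$. For $u\in G$ let $\nu(u)=\prod_j\nu_0(Nn\,u(j))$ and $K(u)=\log(1/\nu(u))$. The zero entries contribute at most $\log2$ to $K(u)$ in total. A nonzero entry contributes $\log(8N^3n^2u(j)^2)\le3\Lambda+u(j)^2$. Therefore
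\begin{equation}\label{eq:code}
K(u)\le1+3\Lambda\|u\|_0+\|u\|_2^2.
\end{equation}

Algorithm~\ref{alg:main} shuffles the clients into blocks and passes a distribution over weight vectors from one block to the next. Within a block, each signed combination $c$ of clients acts as a virtual client. It tilts the distribution toward the weights that suit it, and nominates one weight vector. The real clients then choose among the nominees.

\begin{algorithm}[t]
\caption{PERM with Shared Validation}\label{alg:main}
\textbf{Input:} models $h_\alpha$, $\alpha\in G$, trained on the first parts of the samples.
\begin{enumerate}
\item For each $R\in[N]$ and each $\lambda\in[Nn]$:
\begin{enumerate}
\item Assign the clients independently and uniformly to blocks $B_1,\dots,B_R$. Let $G_t$ be the set of vectors in $G$ supported on $B_t$. Set $\mu_0=\nu$.
\item For $t=1,\dots,R$, define probability distributions on $G$ by
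\[
\rho_{t,c}(\alpha)\propto\mu_{t-1}(\alpha)\,e^{-\lambda\hL'_c(h_\alpha)}\quad(c\in G_t),
\qquad
\mu_t=\sum_{c\in G_t}\frac{\nu(c)}{\nu(G_t)}\,\rho_{t,c}.
\]
\item For each $t$ and $c\in G_t$, draw $\alpha\sim\rho_{t,c}$. Add it to a common list as entry $(R,\lambda,t,c)$, with penalty $\sqrt{(K(c)+\log(N^3n))/(2n)}$.
\end{enumerate}
\item Each client $i$ picks the entry $\hat\alpha_i$ that minimizes $\hL''_i(h_\alpha)$ plus the penalty.
\end{enumerate}
\textbf{Output:} $\hat h_i=h_{\hat\alpha_i}$ for $i\in[N]$.
\end{algorithm}

\begin{theorem}\label{thm:main}
Consider any population. Let client $i$ belong to an $(s,m,b)$-community, and put $a=\|W_i\|_1$.
\begin{enumerate}
\item[(a)] Let the models $h_\alpha\in\cH$ be arbitrary functions of the first parts of the samples. Conditionally on those parts, Algorithm~\ref{alg:main} satisfies, for every $\alpha\in G$,
\[
\E\,\cL_i(\hat h_i)\le\cL_i(h_\alpha)+(1+6a)\,b+C\sqrt{\frac{K(\alpha)+s\Lambda^2}{mn}}.
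\]
\item[(b)] If the models are given by~\eqref{eq:perm} and Assumption~\ref{as:d} holds, then
\[
\E\,\cE_i(\hat h_i)\le(2+6a)\,b+C\sqrt{\frac{d+s\Lambda^2}{mn}}.
\]
\end{enumerate}
\end{theorem}

The algorithm is not told $d$ or anything about the community, so each client obtains the best bound over all communities that contain it. Part (a) needs no complexity assumption and applies to any training routine. By~\eqref{eq:code}, it lets client $i$ compete in true risk with every $\alpha\in G$ that is supported on $S$ and has $\|\alpha\|_2\le1$, at a statistical cost $C\Lambda\sqrt{s/(mn)}$. Validation on its own sample would cost $\tilde O(\sqrt{s/n})$, even with $S$ known.

For simplex weights $a=1$. To make the output a PERM solution with simplex weights, train $h_\alpha$ on the normalized positive part of $\alpha$, or on uniform weights if that part is zero. Part (b) then still holds whenever $W_i\in\Delta_N$.

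The idea of the proof is as follows. Subsampling the entries of $W_i$ gives a sparse vector and a sampling error $\zeta$. This error is large, and we cannot discard it. But each $\cL_j$ is close to $\cL_{W_j}$, so we can replace $\zeta$ by $\sum_j\zeta(j)W_j$ at a cost $b\|\zeta\|_1$ in bias. The new vector is small, because it is a sum of short vectors with independent centered coefficients. Repeating this $O(\log n)$ times gives a \emph{proxy} for client $i$ that uses $\tilde O(s/m)$ clients. Each random block contains such a proxy, and together these proxies have about $mn$ effective samples. They share the cost $K(\alpha)$ of finding the weights. Client $i$ pays only to identify one proxy.

Every population is a community under its own oracle weights. This gives a guarantee with no assumption on heterogeneity.

\begin{corollary}\label{cor:worst}
Under Assumption~\ref{as:d}, on every population Algorithm~\ref{alg:main} with the models~\eqref{eq:perm} satisfies
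\[
\max_i\E\,\cE_i(\hat h_i)\le C\Big(1+\Lambda\sqrt{N/d}\Big)\max_ir_i^+.
\]
\end{corollary}

When $d\ge N\Lambda^2$, any accuracy that oracle simplex weights guarantee to all clients is thus attainable from the data, up to a constant. The additive penalty of~\cite{mansour} yields the factor $\tilde O(1+N/\sqrt d)$ here, because $r_i^+$ can be as small as $\sqrt{d/(Nn)}$. At $N=d$ the loss drops from about $\sqrt d$ to a logarithm.

\subsection{Matching lower bounds}

\begin{theorem}\label{thm:lower}
Consider the binary setting.
\begin{enumerate}
\item[(a)] Let $m,s$ be positive integers with $3m\le s\le N$, let $1\le a\le\sqrt{s/m}$ and $0\le b\le1$, and put
\[
\varphi=\min\bigg\{1,\ \sqrt{\frac dn},\ \ b+\sqrt{\frac{d+s}{mn}}+\min\Big\{ab,\sqrt{\frac sn}\Big\}\bigg\}.
\]
Consider the populations in which client $1$ belongs to an $(s,m,b)$-community with $\|W_1\|_1\le a$. Over these, the worst-case value of $\E\,\cE_1(\hat h_1)$ is at least $c_0\varphi$ for every algorithm, and at most $C\Lambda\varphi$ for Algorithm~\ref{alg:main}. For $a=1$, the lower bound holds with all $W_j\in\Delta_N$.
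\item[(b)] If $n\ge d$ and $N\ge3d$, then for every algorithm there is a population on which
\[
\max_i\E\,\cE_i(\hat h_i)\ge c_0\sqrt{N/d}\ \max_ir_i^+.
\]
\end{enumerate}
\end{theorem}

Both differences between Theorem~\ref{thm:main} and~\eqref{eq:oracle} are therefore necessary. Each member adds one dimension, and signed weights amplify the bias of the other members by their $\ell_1$ norm.

\subsection{Extension to heterogeneous models and sample sizes}

As in~\cite{perm}, client $i$ may have its own class $\cH_i$. We then run Algorithm~\ref{alg:main} once for each class. Theorem~\ref{thm:main} holds for client $i$ with the dimension of $\cH_i$, and with all biases measured on $\cH_i$.

Suppose next that client $j$ has $n_j\ge3n$ samples. Split it into $\lfloor n_j/(3n)\rfloor\ge n_j/(6n)$ identical clients, which share its weight equally. Let the members of $S$ have simplex weights on $S$ with bias at most $b$ and $\sum_lW_j(l)^2/n_l\le1/M$. After splitting, they form a community with $1/m\le6n/M$ and $s\le n_S/n$, where $n_S=\sum_{j\in S}n_j$. Each member obtains excess risk at most $8b+C\sqrt{(d+\Lambda^2n_S/n)/M}$, with $\Lambda$ computed after splitting.

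\section{Examples}

Throughout this section Assumption~\ref{as:d} holds and the models are given by~\eqref{eq:perm}.

\medskip\noindent\textbf{No two clients alike.} In the binary setting take $N=d$. Cut $d$ shattered points into $O(\log N)$ segments of nearly equal size, and fix an unknown labeling. Each client sees uniform points, with this labeling flipped on its own set of segments. If these sets form a code of constant relative distance, all pairwise discrepancies are of constant order. Pairwise bounds then offer nothing over learning alone, which needs $\Omega(d)$ samples per client. But Assumption~\ref{as:mix} holds with two latent distributions per segment. Theorem~\ref{thm:mix} gives average excess risk $O(\sqrt{(\log d)/n})$.

\medskip\noindent\textbf{Latent mixtures among arbitrary clients.} Algorithm~\ref{alg:main} recovers the rate of Theorem~\ref{thm:mix} up to logarithms without knowing $k$, even if most clients violate the model.

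\begin{corollary}\label{cor:mix}
Suppose that the clients in an unknown set $S$ of size $s$ are mixtures of $k\le s$ unknown distributions. Whatever the other distributions are, Algorithm~\ref{alg:main} satisfies
\[
\frac1s\sum_{i\in S}\E\,\cE_i(\hat h_i)\le C\Lambda^{3/2}\sqrt{\frac{k(d+s)}{sn}}.
\]
\end{corollary}

\noindent\textbf{Smooth variation along an unknown order.} Communities also cover populations that have no exact low-rank structure.

\begin{corollary}\label{cor:smooth}
Let $p\ge1$ be an integer. Suppose that, after an unknown relabeling of the clients, $\cL_j(h)=f_h(j/N)$, where each $f_h$ has $p$-th derivative bounded by $1$ on $[0,1]$. Then, for a constant $C_p$ depending only on $p$, Algorithm~\ref{alg:main} satisfies
\[
\E\,\cE_i(\hat h_i)\le C_p\bigg[\Big(\frac d{Nn}\Big)^{p/(2p+1)}+\frac\Lambda{\sqrt n}\bigg]\qquad\text{for all }i.
\]
\end{corollary}

The first term is the rate of local polynomial weights when the order and $p$ are known. Pairwise discrepancies in general grow linearly along the order, so bounds based on them stop at the exponent $1/3$.

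\section{Discussion \& Conclusion}

We have shown that the statistical promise of PERM can be met with weights learned from data. Oracle signed weights are optimal for every pattern of discrepancies. In a group whose members can all be served by mixtures of one another, learning the weights adds the size of the group to the dimension, up to logarithms, and this is unavoidable.

The estimators establish what is statistically possible, and they are not efficient. Stage 1 is a low-rank approximation in a non-Euclidean norm, and Algorithm~\ref{alg:main} sums over a countable grid. We have not addressed the limits on client resources that also motivate~\cite{perm}. It remains open which classes admit efficient versions, what the exact logarithmic factor in Theorem~\ref{thm:lower} is, and whether strongly convex losses allow corresponding fast rates.

\appendix

\section{Proofs for the Two-Stage Algorithm}

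\subsection{Technical Lemmas}

\begin{lemma}[Uniform deviations]\label{lem:dev}
Under Assumption~\ref{as:d}, $\E\osc{\hL_u-\cL_u}\le C\|u\|_2\sqrt{d/n}$ for every $u\in\R^N$. Moreover, $Z=\sup_{\|u\|_2\le1}\osc{\hL_u-\cL_u}$ satisfies $\E Z\le C\sqrt{(d+N)/n}$.
\end{lemma}

\begin{proof}
Let $\|u\|_2=1$, and let $\xi_{j,t}$ be the samples in the first parts. Symmetrization with independent signs $\epsilon_{j,t}$ gives
\[
\E\osc{\hL_u-\cL_u}\le4\,\E\sup_h\Big|\sum\nolimits_{j,t}\epsilon_{j,t}\frac{u(j)}n\ell(h,\xi_{j,t})\Big|.
\]
Given the samples, this process is sub-Gaussian for $n^{-1/2}$ times the $L_2(F)$ distance, where the probability measure $F$ puts mass $u(j)^2/n$ on $\xi_{j,t}$. For every $F$ and $0<x<1$, a $[0,1]$-valued class of pseudo-dimension $d$ has an $x$-cover in $L_2(F)$ of size at most $(2/x)^{Cd}$~\cite[Theorem 2.6.7]{vw}. Dudley's entropy integral gives the first claim.

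Changing one sample of client $j$ changes $\osc{\hL_u-\cL_u}$ by at most $2|u(j)|/n$. By the bounded differences inequality, this variable is sub-Gaussian around its mean with variance proxy $1/n$. Since it is a seminorm in $u$, $Z$ is at most twice its maximum over a $\frac12$-net of the unit sphere. There is such a net with at most $5^N$ points. Hence $\E Z\le C\sqrt{d/n}+2\sqrt{2N\log5/n}$.
\end{proof}

\begin{lemma}[Test pairs]\label{lem:norming}
For every space $V$ of bounded functions on $\cH$ of dimension at most $k$, some set $\cT$ of at most $9^k$ pairs satisfies~\eqref{eq:norming}.
\end{lemma}

\begin{proof}
Modulo constants, $V$ is a normed space of dimension at most $k$. If it is trivial, any pair will do. Otherwise its unit sphere has a $\frac14$-net with at most $9^k$ points. For each net point $g_0$, choose a pair with $g_0(h)-g_0(h')\ge\frac34$. Every $g$ within $\frac14$ of $g_0$ then has $g(h)-g(h')\ge\frac12$.
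\end{proof}

\subsection{Proof of the upper bounds in Theorem~\ref{thm:mix}}

The function $\cL_u$ depends on $u$ only through $\sum_ju(j)\pi_j$, so $\cL_{u-Pu}=0$ for all $u$. The objective of Stage 1 is therefore at most $Z$ at $Q=P$, and hence also at $\widehat Q$. Put $w=Pe_i$ and $g^*=\hL_{\widehat Qw}\in V$. Since $\cL_w=\cL_i$,
\[
\osc{g^*-\cL_i}\le\osc{\hL_{\widehat Qw}-\hL_w}+\osc{\hL_w-\cL_w}\le2Z\sqrt{\tau_i}.
\]
Let $\hat g=\hL_{\hat\alpha_i}\in V$. By~\eqref{eq:norming} and the choice of $\hat\alpha_i$,
\[
\osc{\hat g-g^*}\le2|\hat g-g^*|_\cT\le4|g^*-\hL_i'|_\cT\le4\osc{g^*-\cL_i}+4|\cL_i-\hL_i'|_\cT.
\]
With~\eqref{eq:basic}, this gives $\cE_i(\hat h_i)\le10Z\sqrt{\tau_i}+4|\cL_i-\hL_i'|_\cT$. The set $\cT$ depends only on the first parts. Hoeffding's lemma and the maximal inequality thus give $\E|\cL_i-\hL_i'|_\cT\le\sqrt{2\log(2\cdot9^k)/n}$. Lemma~\ref{lem:dev} now proves the first bound. The second follows from $\sum_i\tau_i\le k$ and Jensen's inequality. In the minimax rate, the entry $\sqrt{d/n}$ is attained by learning alone, and the entry $1$ is trivial.\qed

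\section{Proofs for the Unified Algorithm}

\subsection{Technical Lemmas}

Rounding each entry of a vector toward zero onto the grid $G$ increases none of $\|\cdot\|_0$, $\|\cdot\|_1$ and $\|\cdot\|_2$. It moves the vector by at most $1/n$ in $\ell_1$, and so changes its bias by at most $1/n$.

\begin{lemma}[Sparse proxies]\label{lem:proxy}
Let client $i$ belong to an $(s,m,b)$-community. Put $a=\|W_i\|_1$, $\kappa=s/m$ and $J=\lceil\log_2(4n)\rceil$. There are an integer $1\le R\le m$ and a random pair $(B,c)$ with the following properties. The set $B\subseteq[N]$ contains each client independently with probability $1/R$. The vector $c\in G$ is supported on $B$, and
\[
\E\,\bias_i(c)\le(1+6a)b+\frac{2\sqrt\kappa}n,\qquad
\E\|c\|_0\le5\kappa J,\qquad
\E\|c\|_2^2\le\frac{400R}m.
\]
\end{lemma}

\begin{proof}
Write $w=W_i$. If $w=0$, take $R=1$ and $c=0$. Otherwise set
\[
v=\frac{a^2}{\kappa J},\qquad R=\max\{1,\lfloor mv/5\rfloor\}.
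\]
Cauchy--Schwarz gives $a^2\le\kappa$. Hence $v\le1/J$, $R\le m$ and $v\le10R/m$.

\emph{Construction.} For $j\in S$ define
\[
p_{0,j}=\min\Big\{1,\frac1{mv},\frac{a|w(j)|}v\Big\},\qquad
p_{l,j}=\min\Big\{1,\frac4m\Big\}\quad(1\le l\le J).
\]
Let $\chi_{l,j}$ be independent Bernoulli variables with these means. Start from $u_0=w$, and for $l=0,\dots,J$ put
\[
\hat u_l(j)=\frac{\chi_{l,j}}{p_{l,j}}\,u_l(j),\qquad
\zeta_l=u_l-\hat u_l,\qquad
u_{l+1}=\sum_{j\in S}\zeta_l(j)\,W_j.
\]
Here $\hat u_l(j)=0$ whenever $u_l(j)=0$. All these vectors are supported on $S$. Let $\bar c=\sum_{l=0}^J\hat u_l$, and let $c$ be $\bar c$ rounded toward zero.

\emph{Contraction.} Given $u_l$, the entries of $\zeta_l$ are independent and centered, with variances $u_l(j)^2(1/p_{l,j}-1)$. Therefore
\[
\E\|u_{l+1}\|_2^2=\sum_{j\in S}\E[\zeta_l(j)^2]\,\|W_j\|_2^2\le\frac1m\E\|\zeta_l\|_2^2.
\]
For $l\ge1$ we have $\E\|\zeta_l\|_2^2\le\frac m4\E\|u_l\|_2^2$. For $l=0$,
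\[
\E\|\zeta_0\|_2^2\le\sum_{j:\,w(j)\ne0}w(j)^2\Big(mv+\frac v{a|w(j)|}\Big)\le2v.
\]
By induction, for $0\le l\le J$,
\begin{equation}\label{eq:contract}
\E\|\zeta_l\|_2^2\le2v\,4^{-l},\qquad
\E\|u_{l+1}\|_2^2\le\frac{2v}m4^{-l},\qquad
\E\|u_{l+1}\|_1\le\sqrt{2\kappa v}\,2^{-l}\le a\,2^{-l}.
\end{equation}
The last bound uses $|S|\le s$ and $J\ge2$.

\emph{Bias.} Since $\hat u_l=u_l-\zeta_l$, telescoping gives
\[
\cL_w-\cL_{\bar c}
=\cL_{u_{J+1}}+\sum_{l=0}^J\big(\cL_{\zeta_l}-\cL_{u_{l+1}}\big)
=\cL_{u_{J+1}}+\sum_{l=0}^J\sum_{j\in S}\zeta_l(j)\big(\cL_j-\cL_{W_j}\big).
\]
Hence $\osc{\cL_w-\cL_{\bar c}}\le\|u_{J+1}\|_1+b\sum_l\|\zeta_l\|_1$. We have $\E\|\zeta_l\|_1\le2\E\|u_l\|_1$. By~\eqref{eq:contract}, $\sum_{l=0}^J\E\|u_l\|_1\le3a$ and $\E\|u_{J+1}\|_1\le\sqrt\kappa/(4n)$. Adding $\bias_i(w)\le b$ and the rounding error $1/n$ proves the first bound.

\emph{Norm.} By Minkowski's inequality and~\eqref{eq:contract},
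\[
(\E\|\bar c\|_2^2)^{1/2}
\le\sum_{l=0}^J\Big[(\E\|u_l\|_2^2)^{1/2}+(\E\|\zeta_l\|_2^2)^{1/2}\Big]
\le\frac1{\sqrt m}+4\sqrt{2v}\le20\sqrt{\frac Rm}.
\]

\emph{Support.} The vector $c$ is supported on $A=\{j\in S:\chi_{l,j}=1\text{ for some }l\}$, and
\[
\E|A|\le a^2/v+4Js/m=5\kappa J.
\]
The events $\{j\in A\}$ are independent, and each has probability at most $1/(mv)+4J/m\le5/(mv)$. If $R\ge2$, then $5/(mv)\le1/R$. If $R=1$, the probability is trivially at most $1/R$. In both cases we can add clients to $A$ independently to obtain a set $B$ with the required law.
\end{proof}

The next lemma combines the usual potential argument for exponential weights with an exponential moment bound of PAC-Bayesian type~\cite{catoni}.

\begin{lemma}[Shared validation]\label{lem:relay}
Fix the models, $R$, $\lambda$, the blocks, and vectors $c_t\in G_t$. Let $\alpha_t\sim\rho_{t,c_t}$. For every $\alpha\in G$, in expectation over the second parts of the samples and these draws,
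\[
\sum_{t=1}^R\E\big[\cL_i(h_{\alpha_t})-\cL_i(h_\alpha)\big]
\le\frac{K(\alpha)}\lambda+\sum_{t=1}^R\Big[\bias_i(c_t)+\frac{K(c_t)}\lambda+\frac{\lambda\|c_t\|_2^2}{8n}\Big].
\]
\end{lemma}

\begin{proof}
For $\beta\in G$ let $g_t(\beta)=\cL_{c_t}(h_\beta)$ and $\hat g_t(\beta)=\hL'_{c_t}(h_\beta)$. Write $\mu[f]$ for the mean of $f$ under $\mu$. Put $\rho_t=\rho_{t,c_t}$ and $\Psi_t=\mu_{t-1}[e^{-\lambda\hat g_t}]$. Keeping one term of the mixture $\mu_t$ gives
\[
\mu_t(\alpha)\ge\nu(c_t)\,\mu_{t-1}(\alpha)\,e^{-\lambda\hat g_t(\alpha)}/\Psi_t.
\]
Multiplying over $t$ and using $\mu_R(\alpha)\le1$, we get
\begin{equation}\label{eq:potential}
-\sum_t\log\Psi_t\le K(\alpha)+\sum_t\big[K(c_t)+\lambda\hat g_t(\alpha)\big].
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\lambda\rho_t[g_t]\le\log\rho_t[e^{\lambda g_t}]=\log\mu_{t-1}\big[e^{\lambda(g_t-\hat g_t)}\big]-\log\Psi_t.
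\end{equation}
The distribution $\mu_{t-1}$ depends only on the samples of $B_1,\dots,B_{t-1}$, and $\hat g_t$ depends only on those of $B_t$. They are therefore independent. By Jensen's inequality and Hoeffding's lemma,
\[
\E\log\mu_{t-1}\big[e^{\lambda(g_t-\hat g_t)}\big]\le\frac{\lambda^2\|c_t\|_2^2}{8n}.
\]
Sum~\eqref{eq:jensen} over $t$, apply~\eqref{eq:potential}, and use $\E\hat g_t(\alpha)=g_t(\alpha)$. This yields
\[
\sum_t\E\big[g_t(\alpha_t)-g_t(\alpha)\big]\le\frac{K(\alpha)}\lambda+\sum_t\Big[\frac{K(c_t)}\lambda+\frac{\lambda\|c_t\|_2^2}{8n}\Big].
\]
Finally, $\cL_i(h_{\alpha_t})-\cL_i(h_\alpha)\le g_t(\alpha_t)-g_t(\alpha)+\bias_i(c_t)$ by the definition of the bias.
\end{proof}

\begin{lemma}[Local selection]\label{lem:select}
Fix the models and the list. Let $h^e$ and $\mathrm{pen}(e)$ be the model and the penalty of entry $e$. For every $e$, in expectation over the third parts,
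\[
\E\,\cL_i(\hat h_i)\le\cL_i(h^e)+\mathrm{pen}(e)+n^{-1/2}.
\]
\end{lemma}

\begin{proof}
There are at most $N^3n$ triples $(R,\lambda,t)$, so $\sum_e\exp(-2n\,\mathrm{pen}(e)^2)\le1$. In particular only finitely many penalties lie below any given level, and the minimum in Step 2 is attained. Let $X=\sup_e\{\cL_i(h^e)-\hL_i''(h^e)-\mathrm{pen}(e)\}$. Hoeffding's inequality and a union bound give $\Pr(X>x)\le\exp(-2nx^2)$ for $x\ge0$. Hence $\E X\le n^{-1/2}$. By the choice in Step 2, $\cL_i(\hat h_i)\le\hL_i''(h^e)+\mathrm{pen}(e)+X$. Taking expectations proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\emph{Part (a).} Condition on the first parts, and put $\varepsilon=\sqrt{(K(\alpha)+s\Lambda^2)/(mn)}$. We may assume $\varepsilon\le1$. Take $R$ from Lemma~\ref{lem:proxy}, and let $\lambda=\lceil\varepsilon mn/R\rceil\le Nn$. Since $\varepsilon mn\ge\sqrt{smn}\ge m\ge R$,
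\[
\varepsilon mn\le R\lambda\le2\varepsilon mn.
\]
Consider the run of Step 1 with these values. Each block $B_t$ has the same law as the set $B$ in Lemma~\ref{lem:proxy}. For the analysis only, draw $c_t$ from the conditional law of $c$ given $B=B_t$, independently of all samples. Then $c_t\in G_t$, and $c_t$ satisfies the three bounds of that lemma. By~\eqref{eq:code}, $R\le m$ and $J\le C\Lambda$,
\[
\E K(c_t)\le401+15\kappa J\Lambda\le C\kappa\Lambda^2,
\qquad\text{so}\qquad
\sum_t\E K(c_t)\le Cs\Lambda^2.
\]
Let $\alpha_t$ be the weight vector of entry $(R,\lambda,t,c_t)$. Apply Lemma~\ref{lem:relay} given the blocks and the $c_t$, take expectations, and divide by $R$:
\begin{align*}
\frac1R\sum_t\E\,\cL_i(h_{\alpha_t})-\cL_i(h_\alpha)
&\le(1+6a)b+\frac{2\sqrt\kappa}n+\frac{K(\alpha)+Cs\Lambda^2}{R\lambda}+\frac{50R\lambda}{mn}\\
&\le(1+6a)b+C\varepsilon.
\end{align*}
By Jensen's inequality, the expected penalty of each of these $R$ entries is at most $C\Lambda\sqrt{\kappa/n}\le C\varepsilon$. The list and the $c_t$ are independent of the third parts. Apply Lemma~\ref{lem:select} to each of the $R$ entries and average over $t$. Since $n^{-1/2}\le\varepsilon$, this proves (a).

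\emph{Part (b).} Let $\alpha$ be $W_i$ rounded toward zero. Then $K(\alpha)\le2+3\Lambda s$ by~\eqref{eq:code}. By~\eqref{eq:oracle},
\begin{equation}\label{eq:rounded}
\E\,\cE_i(h_\alpha)\le b+\frac1n+C\sqrt{\frac d{mn}}.
\end{equation}
Apply (a) and take the expectation over the first parts.\qed

\subsection{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:worst}]
Let $W_j\in\Delta_N$ attain $r_j^+$. Put $r=\max_jr_j^+$ and $m=1/\max_j\|W_j\|_2^2\in[1,N]$. The clients form an $(N,m,r)$-community with $a=1$, and $\sqrt{d/(mn)}\le r$. Theorem~\ref{thm:main}(b) bounds each expected excess risk by $8r+Cr\sqrt{1+N\Lambda^2/d}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:mix}]
Let $\pi_j\in\Delta_k$ be the proportions of client $j\in S$, and let $\gamma=1/(Nn)$. For $T\subseteq S$ and $j,l\in T$, put
\[
A_T=\gamma^2I+\sum_{j'\in T}\pi_{j'}\pi_{j'}^\top,\qquad
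\tau_j(T)=\pi_j^\top A_T^{-1}\pi_j<1,\qquad
W_j(l)=\pi_l^\top A_T^{-1}\pi_j,
\]
with $W_j=0$ outside $T$. Direct computation gives
\[
\pi_j-\sum_lW_j(l)\pi_l=\gamma^2A_T^{-1}\pi_j,\qquad
\|W_j\|_2^2+\gamma^2\|A_T^{-1}\pi_j\|_2^2=\tau_j(T).
\]
The first vector therefore has $\ell_2$ norm at most $\gamma$. Hence $\bias_j(W_j)\le\sqrt k\,\gamma$, $\|W_j\|_2^2\le\tau_j(T)$ and $\|W_j\|_1\le\sqrt s$. For these weights, the bias term in Theorem~\ref{thm:main}(b) is at most $8\sqrt{sk}\,\gamma\le8/n$.

Start from $T_1=S$. Obtain $T_{t+1}$ by removing a client $j_t$ with the largest value of $\tau_j(T_t)$, and call this value $\tau^{(t)}$. Then $\det A_{T_{t+1}}=(1-\tau^{(t)})\det A_{T_t}$. It follows that
\[
\sum_{t=1}^s\tau^{(t)}\le\log\det(A_S/\gamma^2)\le k\log(1+N^3n^2)\le3k\Lambda.
\]
Client $j_t$ belongs to each of $T_1,\dots,T_t$. In one of these sets, all the values $\tau_j$ are at most $3k\Lambda/t$. That set is an $(s,m,\sqrt k\,\gamma)$-community with $m=\max\{1,t/(3k\Lambda)\}$. Therefore
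\[
\E\,\cE_{j_t}(\hat h_{j_t})\le\frac8n+C\sqrt{\frac{k\Lambda(d+s\Lambda^2)}{tn}}.
\]
Average over $t$, using $\sum_{t\le s}t^{-1/2}\le2\sqrt s$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:smooth}]
We may assume $d\le Nn$. Let $S$ consist of $s$ consecutive clients that include $i$. Let the $W_j$ be the rows of the orthogonal projection of $\R^S$ onto polynomial sequences of degree less than $p$.

There is a constant $A_p\ge p$ such that $\max_{[0,1]}g^2\le A_ps^{-1}\sum_{l=1}^sg(l/s)^2$ for all $s\ge p$ and all polynomials $g$ of degree less than $p$. Indeed, the averages on the right are positive definite quadratic forms on a space of dimension $p$, and they converge to $\int_0^1g^2$. For $s<p$ the projection is the identity. In both cases $\|W_j\|_2^2\le\min\{1,A_p/s\}$, and so $\|W_j\|_1\le\sqrt{A_p}$.

By Taylor's theorem, $\bias_j(W_j)\le2(1+\sqrt{A_p})(s/N)^p$, and the bias is zero when $s=1$. Apply Theorem~\ref{thm:main}(b) with $m=\max\{1,s/A_p\}$ and $s=\max\{1,\lfloor N(d/(Nn))^{1/(2p+1)}\rfloor\}$.
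\end{proof}

\section{Proofs of the Lower Bounds}

\subsection{Technical Lemma}

Take labels in $\{\pm1\}$, and let $x_1,\dots,x_d$ be shattered by $\cH$. For $q\le d$, $\theta\in\{\pm1\}^q$ and $|\eta|\le1$, define $\mathcal P_{\theta,\eta}$ as follows. The point is uniform on $x_1,\dots,x_q$, and the label of $x_l$ has mean $\eta\theta_l$. The risk of $h$ under $\mathcal P_{\theta,\eta}$ is
\begin{equation}\label{eq:risk}
\frac12-\frac\eta{2q}\sum_{l=1}^q\theta_lh(x_l).
\end{equation}
We use the following form of Assouad's lemma~\cite{tsybakov}.

\begin{lemma}\label{lem:assouad}
Let $\theta$ be uniform on $\{\pm1\}^q$. Suppose that each client $j$ in a set $T$ has distribution $\mathcal P_{\theta,\eta_j}$, where $|\eta_j|\le\frac15$ and $25n\sum_{j\in T}\eta_j^2\le q$. Suppose that the other distributions do not depend on $\theta$. Then every algorithm has $\E\,\cE_i(\hat h_i)\ge\eta_i/4$ for each $i\in T$ with $\eta_i\ge0$, on average over $\theta$.
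\end{lemma}

\begin{proof}
By~\eqref{eq:risk}, $\cE_i(h)$ equals $\eta_i$ times the fraction of indices $l$ with $h(x_l)\ne\theta_l$. If two sign vectors differ in one entry, the Kullback--Leibler divergence between the laws of all the data is
\[
\frac{3n}q\sum_{j\in T}\eta_j\log\frac{1+\eta_j}{1-\eta_j}\le\frac{9n}q\sum_{j\in T}\eta_j^2\le\frac12.
\]
By Pinsker's inequality their total variation distance is at most $\frac12$. Each $\theta_l$ is therefore guessed wrongly with probability at least $\frac14$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}

The upper bound is~\eqref{eq:oracle} at the minimizing $\alpha$. For the lower bound, note that
\[
\Phi(u)=\min_\alpha\big\{\Gamma(u-\alpha)+\|\alpha\|_2\sqrt{d/n}\big\}
\]
is a seminorm with $\Phi(e_i)=r_i(\Gamma)$. By the Hahn--Banach theorem, there is $z\in\R^N$ with $z(i)=r_i(\Gamma)$ and
\[
|\langle z,u\rangle|\le\Phi(u)\le\min\big\{\Gamma(u),\|u\|_2\sqrt{d/n}\big\}\qquad\text{for all }u.
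\]
In particular $\|z\|_\infty\le1$ and $\|z\|_2^2\le d/n$. Take $q=d$ and $\cD_j=\mathcal P_{\theta,z(j)/5}$. By~\eqref{eq:risk}, $\osc{\cL_u}=|\langle z,u\rangle|/5\le\Gamma(u)$ for every $\theta$, so all these populations are admissible. Lemma~\ref{lem:assouad} gives the lower bound $r_i(\Gamma)/20$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{thm:mix}}

First split the clients into $k$ groups of size at most $2N/k$. Give each group the distribution $\mathcal P_{\theta,\eta}$ with its own independent uniform $\theta$, where $q=d$ and $\eta=\frac15\min\{1,\sqrt{kd/(2Nn)}\}$. Conditioning on the signs of the other groups, Lemma~\ref{lem:assouad} gives every client expected excess risk at least $\eta/4$.

Next let $q=\min\{d,\lfloor k/2\rfloor\}\ge\min\{d,k/3\}$ and $\eta=\frac15\min\{1,\sqrt{q/n}\}$. Give each client $\mathcal P_{\theta,\eta}$ with its own independent uniform $\theta$. These distributions are mixtures of the $2q\le k$ point masses at $(x_l,\pm1)$. Again every client has expected excess risk at least $\eta/4$. The larger of the two bounds is at least a constant times the stated rate.\qed

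\subsection{Proof of Theorem~\ref{thm:lower}}

\emph{Upper bound in (a).} Theorem~\ref{thm:main}(b) gives the bound $C\Lambda\big(ab+\sqrt{(d+s)/(mn)}\big)$. Applied to the community $\{1\}$, it gives $C\Lambda\sqrt{d/n}$. Finally, apply Theorem~\ref{thm:main}(a) to the community $\{1\}$, with $\alpha$ equal to the original $W_1$ rounded toward zero. By~\eqref{eq:rounded}, this gives $b+C\sqrt{d/(mn)}+C\Lambda\sqrt{s/n}$. The minimum of these three bounds and $1$ is at most $C\Lambda\varphi$.

\emph{Lower bound in (a).} We give four families of admissible populations, indexed by $\theta$. In each family, Lemma~\ref{lem:assouad} bounds the risk of client $1$ below by $\eta/4$. Clients that are not mentioned have any fixed distribution.

\begin{enumerate}
\item \emph{The term $\sqrt{d/(mn)}$.} Let $q=d$ and $\eta=\frac15\min\{1,\sqrt{d/(mn)}\}$. Clients $1,\dots,m$ have $\mathcal P_{\theta,\eta}$. Uniform weights on them have bias zero.

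\item \emph{The term $b$.} Let $q=d$ and $\eta=\frac15\min\{b,\sqrt{d/n}\}$. Client $1$ has $\mathcal P_{\theta,\eta}$. Clients $2,\dots,m$ have $\mathcal P_{\theta,0}$, which does not depend on $\theta$. Uniform weights on these $m$ clients have bias at most $\eta\le b$ for each of them.

\item \emph{The term $\sqrt{s/(mn)}$.} This adapts the idea of~\cite{mansour} by replicating each source. Let
\[
q=\min\Big\{d,\Big\lfloor\frac{s-1}{2m}\Big\rfloor\Big\}\ge\min\Big\{d,\frac s{6m}\Big\},\qquad\eta=\tfrac15\min\{1,\sqrt{q/n}\}.
\]
Client $1$ has $\mathcal P_{\theta,\eta}$. For each $(l,y)\in[q]\times\{\pm1\}$, a group of $m$ other clients has the point mass at $(x_l,y)$. Its members use uniform weights on their own group. Client $1$ puts weight $(1+\eta\theta_ly)/(2qm)$ on each member of group $(l,y)$. These weights sum to one, are each at most $1/m$, and reproduce $\mathcal P_{\theta,\eta}$ exactly. We obtain an $(s,m,0)$-community with simplex weights.

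\item \emph{The term $\min\{ab,\sqrt{s/n}\}$, for $b>0$.} Let
\[
q=\min\Big\{d,\Big\lfloor\frac{s-1}2\Big\rfloor\Big\}\ge\min\Big\{d,\frac s4\Big\},\qquad\eta=\tfrac15\min\{1,ab,\sqrt{q/n}\}.
\]
Client $1$ has $\mathcal P_{\theta,\eta}$. For each $(l,y)\in[q]\times\{\pm1\}$, a group of $\lfloor(s-1)/(2q)\rfloor$ other clients has the distribution $(1-b)\mathcal P_{\theta,0}+b\,\delta_{(x_l,y)}$. These groups contain $M$ clients in all, where $m\le s/3\le M\le s-1$. Their uniform mixture has constant risk $\frac12$, so uniform weights have bias $b$ for each of them. Client $1$ puts weight $\eta\theta_ly/(bM)$ on each member of group $(l,y)$. Such a member has risk $\frac12-\frac b2\,y\,h(x_l)$. Hence $\cL_{W_1}$ differs from~\eqref{eq:risk} by a constant, and $\bias_1(W_1)=0$. Moreover, $\|W_1\|_1=\eta/b\le a/5$ and $\|W_1\|_2^2\le a^2/(25M)\le1/m$.
\end{enumerate}

For each of the four terms $x$, we have obtained the lower bound $c_0\min\{1,\sqrt{d/n},x\}$. The sum of these four minima is at least $\varphi$, which proves (a). When $a=1$, the fourth term is at most $b$. The first three families then suffice, and they use only simplex weights.

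\emph{Part (b).} Use the third family with $s=N$ and $m=\lfloor N/(3d)\rfloor\ge N/(6d)$. Then $q=d$ and $\eta=\frac15\sqrt{d/n}$. Give all remaining clients the point mass at $(x_1,+1)$. Every client now has $r_j^+\le\sqrt{d/(mn)}$. For some $\theta$, client $1$ has expected excess risk at least $\frac1{20}\sqrt{d/n}$. The ratio is at least $\sqrt m/20\ge c_0\sqrt{N/d}$.\qed

\end{document}
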